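# Noninteractive Privacy Bonds for Small Leaks from Indistinguishability Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pollster who collects n records can post a privacy bond, to be forfeited if the records leak. Golle, McSherry, and Mironov asked for a single scheme that collects accurate data, needs no fake submissions, permits differentially private releases, and lets the bond be claimed without the pollster or a trusted judge. The difficulty is that a permitted release can carry far more information than a forbidden leak.

We construct such a scheme from indistinguishability obfuscation and an injective pseudorandom generator. A one-time secure setup gives a bounty hunter a private key, and our guarantees cover leaks and releases that do not depend on that key. For every constant η > 0, a leak of n^η records reveals the secret that unlocks the bond. No efficient hunter can extract that secret from any (ε, δ)-differentially private release with ε ≤ (log n)^{−ω(1)} and negligible δ. For pure differential privacy with constant ε, the scheme punishes leaks of n^{1/2+η} records at an optimal accuracy threshold. The main tool is an exact decomposition of what a differentially private release reveals about a sparse random sample of its inputs.

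**Key Words and Phrases:** privacy, data collection, differential privacy, obfuscation

## 1. INTRODUCTION

We study how to hold a data collector to a promise of privacy. In the model of Golle, McSherry, and Mironov [2008], a *pollster* posts a bond, and a *bounty hunter* who observes a leak can claim it. A pollster that leaks should lose the bond. A pollster that publishes only differentially private statistics should keep it, even if the hunter knows every respondent's true record.

The most convenient bond is a secret that the leak itself gives away. The hunter recovers the secret, anyone can check it, and the pollster need not cooperate. But an ε-differentially private release can carry on the order of ε²n bits about n records, while a leak of ℓ one-bit records carries only about ℓ. When ℓ is much smaller than ε²n, the secret must be recoverable from the less informative publication and hidden from the more informative one. Moreover, this must hold for every private mechanism, since the scheme is fixed before the pollster chooses its analysis.

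We show that this is possible. Each record is tied to a hidden fair coin, and a leak lets the hunter guess some of the coins better than chance. The hunter holds a private key, created in a one-time setup, that turns such guesses into the secret. Assume indistinguishability obfuscation and an injective pseudorandom generator, and consider leaks and releases that do not depend on the key. Theorem 3.1 gives the following for all constants η, γ > 0.

- **Small ε.** Guessing n^η coins with accuracy 1/2 + γ recovers the secret. Every (ε, δ)-differentially private release is safe, provided that ε ≤ (log n)^{−ω(1)} and δ is negligible. This range allows counts with error n^{o(1)}.
- **Constant ε.** Guessing n^{1/2+η} coins with accuracy e^ε/(1 + e^ε) + γ recovers the secret. Every ε-differentially private release is safe.

The mechanism may be computationally unbounded. The records that reach the pollster can be exact, with an arbitrarily small constant fraction dropped. The result is asymptotic, and we make no claim of practical efficiency.

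### 1.1 Overview of Existing Solutions

Golle et al. [2008] give four schemes and leave open whether their features can be combined. The first permits no release. The second is noninteractive and permits releases, but its general analysis needs about εn bins of respondents, so the leaks it catches are of comparable size. The last two catch small leaks, but the pollster must take part in the indictment. One-run privacy audits [Steinke et al. 2023; Keinan et al. 2025] also count correct guesses of hidden coins. There, the auditor knows the coins.

Recovering a secret from a noisy or partial copy of a string is the subject of fuzzy extractors [Dodis et al. 2008] and wiretap coding [Csiszár and Körner 1978]. Their information-theoretic guarantees require the receiver to have an advantage in information, which our hunter lacks.

The closest work is computational wiretap coding. Ishai et al. [2022] removed that requirement using ideal obfuscation. Ishai et al. [2023] did so for binary-input channels using indistinguishability obfuscation and injective generators. Both papers treat fixed memoryless channels, which here would mean that the pollster releases only randomized response. We must handle an unknown mechanism that correlates all of its inputs. For related problems with arbitrary leakage, there are barriers to black-box security proofs [Wichs 2013].

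### 1.2 Overview of Our Techniques

The key is an obfuscated program that watches a few random, disjoint sets of respondents, called *parts*. It outputs the secret when given accurate guesses in every part.

Indistinguishability obfuscation only lets us exchange programs that compute the same function. We therefore need a short description of what the hunter does not know. For each part we construct a short list of candidate coin vectors, one of which is true. Given the release and all the lists, the true choices are *exactly* uniform and independent. We call the product of the lists a *box*.

The box is useful if the candidates in a list are fairly evenly split on every coin. This is the main obstacle, because each list reveals information about later parts. We control it by forgetting a set of unwatched coins before making each list, and by tracking a high moment of the posterior bias.

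Several ingredients are borrowed. Conditionally independent copies are familiar from information inequalities [Zhang and Yeung 1998]. Choosing how much to condition on by averaging is the idea of the pinning lemma [Montanari 2008; Raghavendra and Tan 2012]. Once the box is available, we follow Ishai et al. [2023] in placing a code offset and a list decoder inside the program, and finish with the generator argument of Sahai and Waters [2014]. The new ingredient is the construction of a balanced box for an arbitrary private mechanism.

### 1.3 Article Outline

Section 2 gives the model. Section 3 presents the scheme, states the main theorem, and shows that leaks are punished. Section 4 constructs the box, and Section 5 uses it to protect an honest pollster. Section 6 discusses the restrictions, and Section 7 concludes.

## 2. MODEL

There are n respondents with records d₁, …, dₙ, a pollster, and a bounty hunter. The records are arbitrary and are fixed before the setup. A quantity is *negligible* if it is n^{−ω(1)}. An adversary is *efficient* if it is a circuit family of size polynomial in n.

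We analyze the setup as an ideal functionality. It is a polynomial-time computation, so it can be carried out by general secure computation [Goldreich et al. 1987]. It plays no role after the data are collected.

### 2.1 Hidden Coins

The setup draws independent uniform coins c₁, …, cₙ ∈ {−1, +1} and shows them to nobody. The pollster receives z = (z₁, …, zₙ), where zᵢ depends only on dᵢ, cᵢ, and fresh randomness. Here are two examples, with a constant 0 < α ≤ 1/2.

- **Dropping.** If cᵢ = −1, then zᵢ = ⊥ with probability 2α. In all other cases zᵢ = dᵢ. Records may be of any type, and none is altered.
- **Replacement.** Records lie in {−1, +1}. With probability 2α we set zᵢ = cᵢ, and otherwise zᵢ = dᵢ.

In both examples each record is affected with probability α.

### 2.2 Privacy Breach

A *guess* is a vector g ∈ {−1, 0, +1}ⁿ, where 0 denotes abstention. Its *size* is |g| = Σᵢ|gᵢ|, and its *advantage* is Σᵢ gᵢcᵢ/|g|. Advantage a corresponds to accuracy (1 + a)/2.

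*Definition 2.1.* An *(ℓ, a)-breach* is a guess of size at least ℓ and advantage at least a.

Leaks of records give breaches.

PROPOSITION 2.2. *Let I be a set of at least ℓ respondents, chosen by any randomized function of (d, z). Let g vanish outside I.*

1. *Under dropping, suppose that at most an α/8 fraction of I was dropped, and let gᵢ = 1 on I. Then g is an (ℓ, α/2)-breach, except with probability exp(−ℓα²/32).*
2. *Under replacement, let gᵢ = zᵢeᵢ on I, where the eᵢ are fresh independent signs of mean ξ > 0. Then g is an (ℓ, αξ/2)-breach, except with probability exp(−ℓα²ξ²/8).*

PROOF. Given (d, z, I), the coins are independent. Under dropping, cᵢ has mean α/(1 − α) if the record arrived and −1 otherwise. The expected advantage is therefore at least α(1 − α/8) − α/8 ≥ 3α/4.

Under replacement, zᵢcᵢ has mean α/(1 − α) if zᵢ = dᵢ and 1 otherwise. The expected advantage is at least αξ. Hoeffding's inequality gives both claims. □

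### 2.3 Differential Privacy

*Definition 2.3* [Dwork et al. 2006a; 2006b]. A mechanism M is *(ε, δ)-differentially private* if

Pr[M(z) ∈ E] ≤ e^ε Pr[M(z′) ∈ E] + δ

for every event E and all z, z′ that differ in one entry. The symbol ⊥ counts as a possible entry. When δ = 0 we say that M is *ε-differentially private*.

A *release* is a string y = M(z) of polynomial length, where M does not depend on the hunter's key or on the bond. The mechanism may depend on the true records. It may also be the transcript of an adaptive analysis, with queries chosen by the hunter before she receives the key and the bond is posted.

Changing cᵢ changes only zᵢ. A private release therefore satisfies the same inequality as a randomized function of c. This is the only property of y that we use.

### 2.4 Cryptographic Building Blocks

2.4.1 *Indistinguishability obfuscation [Barak et al. 2012].* An obfuscator iO is a randomized polynomial-time algorithm that maps a circuit to a circuit computing the same function. If two polynomial-size circuits have equal size and compute the same function, efficient adversaries distinguish their obfuscations with negligible advantage. Jain et al. [2021] construct an obfuscator from well-studied assumptions.

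2.4.2 *Injective pseudorandom generator.* This is an injective polynomial-time map G: {0,1}^κ → {0,1}^{2κ} whose output on a uniform seed is indistinguishable from uniform. Such a map is one-way. We take κ = n^{Ω(1)}, so polynomial hardness suffices for both assumptions.

2.4.3 *Polynomial reconstruction [Guruswami and Sudan 1999].* Let 𝔽 be a finite field. Given P distinct points of 𝔽² and integers k, A with A² > kP, one can list all polynomials of degree at most k whose graphs contain at least A of the points. The time is polynomial in P and |𝔽|. The points may share first coordinates.

## 3. A SCHEME WITH NONINTERACTIVE INDICTMENT

### 3.1 Parameters

Fix rational constants 0 < η < 1/2, γ > 0, and τ ≥ 0 with τ + γ ≤ 1. Let ℓ be the leak size, specified in Theorem 3.1. Throughout, n is sufficiently large.

| Parameter | Meaning |
|---|---|
| κ = ⌈n^{η/10}⌉ | length of the secret |
| B = ⌈128 (ln n)²/γ²⌉ | candidates per list in the proof |
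| L = ⌈32B/γ⌉ | decoding bound in the proof |
| N = κL | number of groups |
| w = ⌈32κ/γ⌉ | parts per group |
| r = Nw | number of parts |
| h = ⌈8κ/γ²⌉ | guesses required per part |
| m = ⌈2hn/ℓ⌉ | respondents per part |

Put J = ⌊n/(2rm)⌋. Then

r = O(κ² log² n), m = O(κn/ℓ), J = Ω(ℓ/(κ³ log² n)). (1)

### 3.2 Data Collection and Commitment to the Bounty

The setup draws the coins and gives z to the pollster. It draws a uniform secret β ∈ {0,1}^κ and publishes G(β). The bond is payable to anyone who presents β.

### 3.3 The Hunter's Key

The setup draws disjoint m-element sets T₁, …, T_r ⊆ [n] uniformly at random. A vector v ∈ {−1, +1}^{T_j} *passes* for a guess g if

Σ_{i∈T_j} |gᵢ| ≥ h and Σ_{i∈T_j} gᵢvᵢ ≥ (τ + γ/2) Σ_{i∈T_j} |gᵢ|.

Let P₀ be the circuit that, on input g, outputs β if c_{T_j} passes for every j, and outputs ⊥ otherwise. It is padded to a fixed polynomial size that bounds the circuits of Section 5. The hunter alone receives the key iO(P₀).

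### 3.4 Claiming the Bounty

The hunter forms a guess from the leak and runs the key on it. If she obtains β, she publishes it. Verification is one evaluation of G.

THEOREM 3.1. *Assume indistinguishability obfuscation and an injective pseudorandom generator. Consider either of the following settings.*

- *(a) ℓ = ⌈n^η⌉, τ = 0, ε ≤ (log n)^{−ω(1)}, and δ is negligible.*
- *(b) ℓ = ⌈n^{1/2+η}⌉, τ ≥ tanh(ε/2), and δ = 0.*

*Then the scheme has both of the following properties.*

1. ***Dishonest pollster.** Let g be a random guess such that (g, c) is independent of the parts. The probability that g is an (ℓ, τ + γ)-breach and the key does not output β on g is negligible.*
2. ***Honest pollster.** Let y be any (ε, δ)-differentially private release, made without access to the key or the bond. An efficient adversary given y, the true records, G(β), and the key outputs β with negligible probability.*

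The independence in property 1 holds for every leak made without access to the key, because nothing else depends on the parts.

PROOF OF PROPERTY 1. Fix g and c that form a breach. The number of guesses in T_j is hypergeometric with mean at least ℓm/n ≥ 2h. It is below h with probability at most e^{−h/4} ≤ e^{−κ}.

Condition on this number, and suppose it is at least h. The guesses in T_j are then a uniform sample, without replacement, from the support of g. By Hoeffding [1963], their advantage is below τ + γ/2 with probability at most exp(−hγ²/8) ≤ e^{−κ}. The total failure probability is at most 2re^{−κ}. □

Sections 4 and 5 prove property 2.

## 4. HIDING THE COINS IN A BOX

This section uses no cryptography. Its random variables exist only in the analysis and need not be efficiently samplable.

### 4.1 Construction

Fix integers b₁, …, b_r ∈ {0, …, J − 1}, to be chosen later. Draw c and y. Start with the *history* H₀ = y and the set R₁ = [n]. For j = 1, …, r, do the following.

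1. Draw uniform disjoint sets D_j, T_j ⊆ R_j of sizes b_j m and m. Put R_{j+1} = R_j \ (D_j ∪ T_j).
2. Put X_j = (H_{j−1}, D_j, T_j, c_{R_{j+1}}). The coins in D_j are not included.
3. Draw σ_j uniformly from ℤ_B. Form a list V_j with rows indexed by ℤ_B and columns indexed by T_j. Row σ_j is c_{T_j}. The other rows are fresh independent samples from the conditional law of c_{T_j} given X_j.
4. Put H_j = (H_{j−1}, D_j, T_j, V_j). The index σ_j is not included.

At most rJm ≤ n/2 respondents are used, so every step is possible. The sizes n_j = |R_j| are deterministic. The variables c, y, T₁, …, T_r have the same joint law as in the scheme.

LEMMA 4.1. *Given X_j, the rows of V_j are independent, and each has the conditional law of c_{T_j}. The vector σ = (σ₁, …, σ_r) is uniform and independent of H_r.*

PROOF. The first claim holds by construction, even after conditioning on σ_j. Hence σ_j is independent of (X_j, V_j), that is, of (H_j, c_{R_{j+1}}).

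We show by induction that (σ₁, …, σ_j) is uniform and independent of (H_j, c_{R_{j+1}}). Step j uses only (H_{j−1}, c_{R_j}) and fresh randomness. By the induction hypothesis, (σ₁, …, σ_{j−1}) is therefore independent of (σ_j, H_j, c_{R_{j+1}}). Together with the first paragraph, this completes the induction. □

Call a list *balanced* if the mean of each of its columns has absolute value at most τ + γ/4. Split the r lists into N consecutive groups of w. Call H_r *good* if at least half of the lists in every group are balanced.

PROPOSITION 4.2. *In either setting of Theorem 3.1, the integers b_j can be chosen so that H_r is good except with negligible probability.*

Call i ∈ T_j *exposed* if |E[cᵢ | X_j]| > τ + γ/8. Suppose X_j is such that no member of T_j is exposed. Lemma 4.1 and Hoeffding's inequality then give

Pr[V_j is not balanced | X_j] ≤ 2m exp(−Bγ²/128) ≤ 2m exp(−(ln n)²). (2)

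It remains to control exposure.

### 4.2 A Potential for Posterior Bias

Let s ≥ 2 be even. Define convex, even functions ψ and φ on [−1, 1] by

ψ″(x) = 1/(1 − x²), φ″(x) = x^s/(1 − x²),

with value and slope zero at x = 0. Then 0 ≤ φ ≤ ψ ≤ ln 2. For |u| < 1, let

Δ_φ(u′, u) = φ(u′) − φ(u) − φ′(u)(u′ − u) = ∫_u^{u′} (u′ − x) φ″(x) dx,

and define Δ_ψ in the same way. The quantity Δ_ψ(u′, u) is the relative entropy of a sign of mean u′ with respect to a sign of mean u. Since ψ″ ≥ 1, and relative entropy is at most χ²-divergence,

(u′ − u)²/2 ≤ Δ_ψ(u′, u) ≤ (u′ − u)²/(1 − u²). (3)

LEMMA 4.3. *Let μ = max(|u|, |u′|). Then*

(1/16)(μ/8)^s Δ_ψ(u′, u) ≤ Δ_φ(u′, u) ≤ μ^s Δ_ψ(u′, u).

PROOF. The upper bound follows from the integral formula. For the lower bound, assume by symmetry that u′ > u. The weight

ω(x) = (u′ − x)/(1 − x²)

is nonincreasing on [u, u′), because it is the product of the nonnegative nonincreasing functions (u′ − x)/(1 − x) and 1/(1 + x). It suffices to show that the points with |x| ≥ μ/8 carry at least 1/16 of its integral.

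Suppose |u| ≥ μ/4. Every point of [u, u + μ/8] has |x| ≥ μ/8. The interval [u, u′] has length at most 2μ, so monotonicity gives the claim.

Suppose |u| < μ/4. Then u′ = μ. The total weight is at most (u′ − u)ω(u) ≤ (5μ/4)(4μ/3) = 5μ²/3. The interval [μ/4, μ/2] has weight at least μ²/8. The ratio is at least 3/40 > 1/16. □

For a random sign b and a random variable X, write

Φ(b | X) = E φ(E[b | X]).

By Jensen's inequality, Φ cannot decrease when more is revealed. The next lemma compares the effect of a whole list with the effect of one row.

LEMMA 4.4. *Let v₁, …, v_B be independent and identically distributed given (X, b). Put K = (104B)^{s+3}. Then*

Φ(b | X, v₁, …, v_B) − Φ(b | X) ≤ K [Φ(b | X, v₁) − Φ(b | X)].

PROOF. Condition on a value of X. Let u be the mean of b, let u_a be its mean given v_a, and let U be its mean given all B observations. If |u| = 1, both sides vanish. Otherwise, since E U = E u₁ = u, we must prove

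E Δ_φ(U, u) ≤ K · E Δ_φ(u₁, u).

*Case 1: |u| ≥ 1/2.* The expectation E Δ_ψ(U, u) is the mutual information between b and the observations. By conditional independence it is at most B · E Δ_ψ(u₁, u). Lemma 4.3 gives

E Δ_φ(U, u) ≤ B · E Δ_ψ(u₁, u) ≤ 16^{s+1} B · E Δ_φ(u₁, u).

*Case 2: |u| < 1/2.* Fix the observations. Let a* maximize |u_a − u|, and put d = |u_{a*} − u|. We claim that |U − u| ≤ 6Bd.

If some |u_a| exceeds 3/4, then d ≥ 1/4 and |U − u| ≤ 3/2 ≤ 6d. Otherwise, Bayes' rule gives

artanh U − artanh u = Σ_a (artanh u_a − artanh u).

The function tanh is 1-Lipschitz, and artanh is (16/7)-Lipschitz on [−3/4, 3/4]. This proves the claim.

Put μ = max(|u|, |u_{a*}|). Then d ≤ 2μ, so max(|u|, |U|) ≤ 13Bμ. Lemma 4.3 and (3) give

Δ_φ(U, u) ≤ (13Bμ)^s · 48B²d², Δ_φ(u_{a*}, u) ≥ (μ/8)^s d²/32.

Consequently

Δ_φ(U, u) ≤ 1536 B² (104B)^s Σ_a Δ_φ(u_a, u).

Take expectations, and note that 1536 B³(104B)^s ≤ K. □

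### 4.3 Proof of Proposition 4.2 for Small ε

Consider setting (a). Increasing ε if necessary, assume ε ≥ 1/n. Let s be the largest even integer with K = (104B)^{s+3} ≤ n^{η/3}. Then s = Θ(log n/log log n), and (1) gives

J ≥ Kr. (4)

Suppose that b₁, …, b_{j−1} have been chosen. For 0 ≤ t < n_j, define

f_j(t) = Φ(cᵢ | H_{j−1}, i, S, c_S),

where i is uniform in R_j and S is a uniform t-element subset of R_j \ {i}. The function f_j is nonnegative and nondecreasing. Put F_j = f_j(n_j − 1).

*The initial value.* Fix i and all other coins. Let P₊ and P₋ be the laws of y for the two values of cᵢ. On the event E = {P₊(y) > e^{2ε}P₋(y)}, privacy gives

P₊(E) ≤ e^ε P₋(E) + δ ≤ e^{−ε} P₊(E) + δ.

Thus P₋(E) ≤ P₊(E) ≤ 2δ/ε. The same holds with the signs exchanged. Outside these two events, the posterior mean of cᵢ is at most tanh ε ≤ ε in absolute value. Therefore

F₁ ≤ φ(ε) + 4δ/ε. (5)

*One step.* The J differences

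f_j(n_j − 1 − bm) − f_j(n_j − 1 − (b + 1)m), b = 0, …, J − 1,

have sum at most F_j. Choose b_j so that its difference is at most F_j/J. Since n_{j+1} = n_j − (b_j + 1)m, this says

f_j(n_{j+1} − 1 + m) − f_j(n_{j+1} − 1) ≤ F_j/J.

Run step j, choose i uniformly in R_{j+1}, and put

X = (H_{j−1}, D_j, T_j, i, c_{R_{j+1}∖{i}}).

Given H_{j−1}, the sets and the index are uniform and independent of the coins. Hence

Φ(cᵢ | X) = f_j(n_{j+1} − 1), Φ(cᵢ | X, c_{T_j}) = f_j(n_{j+1} − 1 + m).

Also Φ(cᵢ | X, V_j) = F_{j+1}. By Lemma 4.1, given (X, cᵢ) the rows of V_j are independent, each with the conditional law of c_{T_j}. Lemma 4.4 now yields

F_{j+1} ≤ f_j(n_{j+1} − 1) + KF_j/J ≤ (1 + K/J)F_j.

By (4), F_j ≤ eF₁ for every j ≤ r.

*Exposure.* For i uniform in T_j, we have Φ(cᵢ | X_j, i) = f_j(n_{j+1}) ≤ eF₁. By Markov's inequality, (5), and a union bound over at most n respondents, the probability that anyone is exposed is at most

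en · (φ(ε) + 4δ/ε)/φ(γ/8).

The power series of φ has nonnegative coefficients and begins with x^{s+2}/((s + 1)(s + 2)). It follows that

φ(ε)/φ(γ/8) ≤ (8ε/γ)^s = n^{−ω(1)}, φ(γ/8) ≥ n^{−o(1)}.

The probability of exposure is therefore negligible. By (2), all r lists are balanced except with negligible probability. □

### 4.4 Proof of Proposition 4.2 for Constant ε

Consider setting (b), and take b_j = J − 1 for every j.

Together the lists contain at most rBm bits. Call H_{j−1} *typical* if its lists have conditional probability at least 2^{−rBm−κ}, given y and its sets. It is atypical with probability at most 2^{−κ}.

Fix a typical H_{j−1}. Let Q be the law of c_{R_j} given this history, and let ν be its law given y alone. The sets are independent of (c, y), so Bayes' rule gives Q ≤ 2^{rBm+κ}ν pointwise. Hence

KL(Q ‖ ν) ≤ 2rBm.

By pure differential privacy, under ν every coin has mean at most τ in absolute value, given any set of other coins.

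For i and S chosen as in Section 4.3, define

q(t) = E (|E_Q[cᵢ | c_S]| − τ)₊²,

where the coins are drawn from Q. By convexity, q is nondecreasing. Apply the chain rule for relative entropy in a uniformly random order. By (3),

Σ_{t=0}^{n_j−1} q(t) ≤ 2 KL(Q ‖ ν) ≤ 4rBm.

The sum has Jm terms with t ≥ n_{j+1}, so q(n_{j+1}) ≤ 4rB/J. By Markov's inequality and (1), the probability that some member of T_j is exposed is at most

m · (64/γ²) · 4rB/J = O(κ⁶ n (log n)⁶/ℓ²) = o(1).

Let I_j indicate that H_{j−1} is typical and V_j is not balanced. It is determined by H_j, and (2) gives E[I_j | H_{j−1}] ≤ 1/4. By the Azuma–Hoeffding inequality, the indicators of a given group sum to w/2 or more with probability at most e^{−w/8}. Thus H_r is good except with probability r2^{−κ} + Ne^{−w/8}, which is negligible. □

## 5. SECURITY FOR AN HONEST POLLSTER

### 5.1 A Guess Rules Out Part of the Box

For a guess g, let Z_j(g) ⊆ ℤ_B be the set of indices of the rows of V_j that pass. Then

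P₀(g) = β if and only if σ_j ∈ Z_j(g) for every j. (6)

LEMMA 5.1. *If V_j is balanced, then |Z_j(g)| ≤ (1 − γ/8)B for every g.*

PROOF. We may assume that g has at least h guesses in T_j, since otherwise no row passes. Averaged over the rows, the advantage of these guesses is at most τ + γ/4. It is at least τ + γ/2 on a row that passes, and at least −1 on any row. If a fraction p of the rows fail, then p(1 + τ + γ/2) ≥ γ/4. Hence p ≥ γ/8. □

Let 𝔽 be a prime field with N ≤ |𝔽| ≤ 2N. Identify the N groups with distinct elements of 𝔽.

LEMMA 5.2. *There is a map C: 𝔽 → ℤ_B^w with the following property. If at least half of the sets Z₁, …, Z_w ⊆ ℤ_B have size at most (1 − γ/8)B, then fewer than L elements x ∈ 𝔽 satisfy C(x) ∈ Z₁ × ⋯ × Z_w.*

PROOF. Choose C uniformly. For fixed sets and L fixed distinct elements, all L images lie in the product with probability at most exp(−γwL/16). There are at most 2^{Bw}|𝔽|^L such choices.

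The choice of L gives 2^{Bw} < exp(γwL/32). The choice of w and the bound ln|𝔽| ≤ κ give |𝔽|^L ≤ exp(γwL/32). The union bound is therefore below 1. □

### 5.2 An Equivalent Program

Draw a fresh uniform seed ρ ∈ {0,1}^κ. Let p_ρ be the polynomial over 𝔽 of degree less than κ whose coefficients are the bits of ρ. For each group k, let σ^{(k)} ∈ ℤ_B^w be the corresponding block of σ, and define the offset

o^{(k)} = σ^{(k)} − C(p_ρ(k)).

By Lemma 4.1, (H_r, o) is independent of ρ.

For a target θ ∈ {0,1}^{2κ}, define a circuit P[θ]. It contains the parts, the lists, C, o, θ, and β. It contains neither σ nor ρ. On input g, it proceeds as follows.

1. Compute every Z_j(g).
2. For each group k, compute Y_k = {x ∈ 𝔽 : o^{(k)} + C(x) ∈ ∏_{j in group k} Z_j(g)}. If some |Y_k| ≥ L, output ⊥.
3. List all polynomials p of degree less than κ with p(k) ∈ Y_k for every k.
4. If a listed polynomial has a coefficient vector ρ′ ∈ {0,1}^κ with G(ρ′) = θ, output β. Otherwise output ⊥.

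Step 3 asks for polynomials through N of fewer than LN points. Since N² = κLN > (κ − 1)LN, the algorithm of Section 2.4.3 applies. The size of P[θ] is thus bounded by a polynomial in n that does not depend on the mechanism.

LEMMA 5.3. *If H_r is good, then P[G(ρ)] and P₀ compute the same function.*

PROOF. Apply Lemmas 5.1 and 5.2 to the sets Z_j(g), shifted by the offsets. They show that step 2 never outputs ⊥.

Since G is injective, P[G(ρ)] outputs β exactly when p_ρ is listed. This happens exactly when p_ρ(k) ∈ Y_k for every k. By the definition of the offsets, that is the condition in (6). □

### 5.3 Proof of Property 2

Let P_⊥ be the circuit that always outputs ⊥, padded to the common size. Give the adversary y, the true records, G(β), and one of the following keys.

| Experiment | Key |
|---|---|
| 0 | iO(P₀) |
| 1 | iO(P[G(ρ)]) |
| 2 | iO(P[θ]), with θ uniform |
| 3 | iO(P_⊥) |

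We compare the probability that it outputs β in consecutive experiments. Adversaries are nonuniform, so by averaging we may fix the values that cannot be sampled efficiently and supply them as advice.

*Experiments 0 and 1.* By Proposition 4.2 and Lemma 5.3, the two circuits compute the same function except with negligible probability. Security of iO applies.

*Experiments 1 and 2.* The tuple (H_r, o, β) is independent of ρ. Once it is fixed, the adversary's input is efficiently computable from the target. Security of G applies.

*Experiments 2 and 3.* Except with probability 2^{−κ}, the target is outside the range of G. In that case P[θ] always outputs ⊥, and security of iO applies again.

In experiment 3, the adversary's input depends on β only through G(β). Since G is one-way, it outputs β with negligible probability. The same therefore holds in experiment 0, which is the real scheme. This completes the proof of Theorem 3.1. □

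## 6. LIMITS OF THE GUARANTEE

*The accuracy threshold.* Setting (b) protects every release that is ε-differentially private in the coins. For this class, the threshold tanh(ε/2) is optimal. Randomized response on the coins belongs to the class, and it gives a guess of size n with advantage tanh(ε/2) − o(1).

*Queries that contain the key.* The pollster must not run arbitrary programs supplied by a hunter who already has the key. A sample-and-aggregate query [Nissim et al. 2007] shows why.

Consider dropping in setting (a), with γ ≤ α/2. Split the respondents into blocks of 4ℓ. For each block, run the key on the guess that is 1 on the block's delivered records. Except with negligible probability, every block returns β. For each of the κ positions, count the blocks that return a 1 there, and add Laplace noise of scale κ/ε. This query is ε-differentially private, and it reveals β whenever εn/(κℓ) ≥ n^{Ω(1)}.

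*Secrecy of the key.* A pollster that obtains the key can test a leak before making it. Property 1 therefore relies on a hunter who does not collude with the pollster. Property 2 places no trust in what the hunter does with the release.

## 7. CONCLUSION

We have given a privacy bond that combines accurate collection, passive bounty hunting, private releases, and noninteractive public verification. It rests on indistinguishability obfuscation, an injective generator, and a one-time setup, and it covers leaks and releases that do not depend on the hunter's key. Within these conditions, it punishes leaks that are polynomially smaller than the information an honest pollster may publish.

Three questions remain. We do not know whether leaks of n^η records can be punished when ε is constant. We do not know whether the key can be made public, so that it catches even a pollster who has studied it. Finally, it would be useful to replace general obfuscation with a practical primitive.
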